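# THE WORST-CASE PRICE OF CAPACITY IN MULTI-ITEM LOT-SIZING WITH TIME-INVARIANT COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments on the multi-item capacitated lot-sizing problem point to the importance of the density (capacity utilization), the time between orders, the initial inventories and the number of items. We determine, within absolute constant factors, how far such characteristics can drive the optimal cost above the uncapacitated cost. Costs are time-invariant, and no period's demand exceeds a fraction $\delta\in[1/2,1)$ of the capacity. The demands and the horizon are otherwise arbitrary. Let each uncapacitated lot span at most $L$ periods. For the Lagrangian relaxation of the capacity constraints, and for the problem itself when the lots are small, the worst ratio is of order $\min\{L,(1-\delta)^{-1/3}\}$ if the initial inventories cover $L$ periods. It is of order $(1-\delta)^{-1}\ln(1+(1-\delta)L)$ if there are none. For the relaxation we find the exact coefficient of $\ln L$. Large lots add one further term for the problem itself, and a polynomial-time heuristic attains the resulting order.

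## 1. Introduction

In the multi-item capacitated lot-sizing problem, several items share one facility, and their known demands must be met on time at the least set-up and holding cost. Without the capacity limit, the items separate and each is planned by the algorithm of Wagner and Whitin [15]. Dual methods commonly start from this uncapacitated solution and raise its value by putting prices on capacity.

Chen and Thizy [3] compared the relaxations of the problem and then, extending the experimental design of Maes and Van Wassenhove [12], studied which data make the dual methods labor. Three of their observations concern us:

- Problems with a short time between orders are easy.
- Problems with many items and with initial inventories are comparatively easy.
- A high density does much more harm when initial inventories are absent.

They attribute the effect of inventories to a start-up phase, and cite an example of Billington [1] in which an empty start forces lot-for-lot production. These observations suggest a question: *given these characteristics, how far can the optimal cost be from the uncapacitated cost?* We call the ratio of the two costs the price of capacity.

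Earlier worst-case studies address other quantities. Bitran and Matsuo [2] bound the gap that remains after the best capacity prices have been found. The formulation of Eppen and Martin [6] yields the same Lagrangian value, and period decompositions [3,5] strengthen it. Federgruen, Meissner and Tzur [7] give heuristics that are asymptotically optimal over long horizons for uniformly bounded data. Levi, Lodi and Sviridenko [10] and Li [11] give constant-factor approximations when the items share one set-up cost. For the price of capacity, the only bound known to us is the obvious one: if lot-for-lot production is feasible and the uncapacitated lots span at most $L$ periods, the price is at most $L$.

We assume time-invariant costs and a capacity of $1+\varepsilon$, where $0<\varepsilon\le1$ and the total demand of each period is at most 1. Suppose that the initial inventories cover the first $w$ periods and that no uncapacitated lot is larger than $q$. We show that the worst price of capacity lies between $1/12$ and $10$ times

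$$\log_\lambda\Big(1+\frac{\varepsilon L}{(1+\varepsilon)(w+1)}\Big)+\min\Big\{L,\ \varepsilon^{-1/3}+\frac q\varepsilon\Big\},\qquad\text{where }\ \frac{\lambda-1}{\ln\lambda}=1+\varepsilon .$$

The logarithm is the cost of the start-up. The term $q/\varepsilon$ vanishes as the load is divided among more and more items. The cube root remains however large the inventories and however numerous the items.

Section 2 fixes the notation. Section 3 splits the Lagrangian multipliers into two parts, and section 4 bounds the contribution of each. Section 5 passes from the relaxation to feasible plans and collects the results. The upper bounds are proved in a form that also admits demand peaks above the capacity.

## 2. Formulation and data characteristics

We measure every item in units of capacity, and take the demands $d_{it}\ge0$ net of initial inventories. For items $i=1,\ldots,I$ and periods $t=1,\ldots,T$, the problem is:

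$$\mathbf P:\quad v(P)=\min\sum_{i,t}(s_iy_{it}+h_iz_{it})\tag{1}$$

$$\text{subject to}\quad z_{it}=z_{i,t-1}+x_{it}-d_{it},\qquad z_{i0}=z_{iT}=0,\tag{2}$$

$$\sum_i x_{it}\le c,\tag{3}$$

$$0\le x_{it}\le y_{it}\sum_{\sigma\ge t}d_{i\sigma},\qquad z_{it}\ge0,\qquad y_{it}\in\{0,1\}.\tag{4}$$

Here $s_i\ge0$ is the set-up cost and $h_i\ge0$ the holding cost. Time-invariant production costs and the cost of carrying the initial inventories are constants, and are omitted. Including them could only lower the price of capacity.

For multipliers $u\ge0$, let $\phi_i(u)$ be the uncapacitated optimum of item $i$ when production in period $t$ costs $u_t$ per unit. In the notation of [3],

$$v(P_3(u))=\sum_i\phi_i(u)-c\sum_tu_t,\qquad v(P_3)=\max_{u\ge0}v(P_3(u))\le v(P).$$

Let $v_0=v(P_3(0))$. Fix an optimal uncapacitated solution, with set-up cost $v_s$ and holding cost $v_h$, so that $v_0=v_s+v_h$. By [15] and the invariance of the costs, we may take it to consist of *lots*. Lot $j$ supplies the demand of one item over an interval of periods, with positive demand at both ends. It is made in the first period $t_j$ of the interval and has size $q_j$.

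The data are described by the following parameters:

- $c=1+\varepsilon$ with $0<\varepsilon\le1$, and the density $\delta=1/c$;
- an integer $w\ge0$, the number of periods covered by the initial inventories;
- an integer $L\ge1$, which bounds the number of periods spanned by a lot;
- a number $q>0$, which bounds the size of a lot.

Write $D_t=\sum_id_{it}$. We always assume that

$$\sum_{t\le b}D_t\le\max\{0,b-w\}\qquad\text{for }b=1,\ldots,T.\tag{5}$$

Our main case is the stronger condition

$$D_t=0\ \text{ for }t\le w,\qquad D_t\le1\ \text{ for all }t.\tag{6}$$

By the feasibility criterion of Florian and Klein [8], condition (5) says that the demand can be met by making nothing in the first $w$ periods and at most one unit in each later period. Among such plans, fix one of least holding cost $v_1$, and call it the *levelled plan*. Under (6), $v_1=0$.

Finally, let $\lambda>1$ solve $(\lambda-1)/\ln\lambda=c$, and put

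$$S(x)=\log_\lambda\Big(1+\frac{(1-\delta)L}{x}\Big).$$

The logarithmic mean lies between the geometric and arithmetic means, so $\sqrt\lambda\le c\le(1+\lambda)/2$. It follows that

$$2\varepsilon\le\lambda-1\le3\varepsilon,\qquad\varepsilon\le\ln\lambda\le2\varepsilon,\qquad S(x)\le\frac L{2x}.\tag{7}$$

## 3. A decomposition of the multipliers

A *calendar* for item $i$ is a set $\Gamma$ of periods with an element at or before the first positive demand of the item. Let $g(t)$ be the last element of $\Gamma$ not after $t$. The demands with a common value of $g(t)$ form a *batch*. Define

$$C_i(\Gamma,u)=s_i|\Gamma|+\sum_{t:\,d_{it}>0}d_{it}\min_{\sigma\le g(t)}\{u_\sigma+h_i(t-\sigma)\}.\tag{8}$$

One period $\sigma$ attains the minimum for a whole batch, so some plan costs at most $C_i(\Gamma,u)$. Conversely, a plan whose set-up periods form $\Gamma$ costs at least $C_i(\Gamma,u)$. Hence $\phi_i(u)=\min_\Gamma C_i(\Gamma,u)$.

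Given $u\ge0$, write

$$u'_t=\min_{\sigma\le t}u_\sigma,\qquad u''=u-u'.$$

Both vectors are non-negative, $u'$ is non-increasing, and $u''_1=0$.

**LEMMA 1**

For any two calendars of item $i$,

$$C_i(\Gamma'\cup\Gamma'',u)\le C_i(\Gamma',u')+C_i(\Gamma'',u'').$$

*Proof*

Let $g\le t$, and let $\sigma_0$ be the last period up to $g$ in which $u''$ vanishes. The minimum of $u''_\sigma+h_i(t-\sigma)$ over $\sigma\le g$ is attained in $[\sigma_0,g]$. On that interval $u'$ is constant, so $u_\sigma=u'_g+u''_\sigma$ there. Since $u'_g\le u'_\sigma$ for all $\sigma\le g$,

$$\min_{\sigma\le g}\{u_\sigma+h_i(t-\sigma)\}\le\min_{\sigma\le g}\{u'_\sigma+h_i(t-\sigma)\}+\min_{\sigma\le g}\{u''_\sigma+h_i(t-\sigma)\}.$$

Apply this with $g=g(t)$ for the calendar $\Gamma'\cup\Gamma''$. Passing to $\Gamma'$ or $\Gamma''$ on the right can only decrease $g(t)$, and so can only increase the minima. □

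Let $v'$ be the maximum of $v(P_3(u))$ over non-increasing $u\ge0$. It is the Lagrangian value when only the cumulative capacity of each interval $1,\ldots,b$ is enforced. Let $v''$ be the maximum over $u\ge0$ with $u_1=0$. It is the Lagrangian value when any amount of stock can be made in the first period.

**THEOREM 1**

$$\max\{v',v''\}\le v(P_3)\le v'+v''.$$

*Proof*

The left inequality holds by definition. Lemma 1 gives $\phi_i(u)\le\phi_i(u')+\phi_i(u'')$, and the term $c\sum_t u_t$ is additive. □

## 4. Bounds on the relaxation

### 4.1. MULTIPLIERS THAT VANISH IN THE FIRST PERIOD

A rough calculation explains the cube root. Suppose that a lot is replaced by $n$ batches, each made while its predecessor is being consumed. Only the first batch needs idle capacity. Its size is proportional to $1/n$, and the time needed to accumulate it is proportional to $1/(n\varepsilon)$. Thus $n$ set-ups are traded against a holding cost proportional to $1/(n^2\varepsilon)$.

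The next lemma establishes this trade-off when lots of all durations compete for the same idle capacity. Its proof cuts the multipliers into level sets, which is the dual counterpart of the interval conditions for preemptive scheduling [9].

**LEMMA 2**

For each integer $n\ge1$ there are calendars $\Gamma_i$ such that, for all $\varepsilon>0$ and all $u\ge0$ with $u_1=0$,

$$\sum_iC_i(\Gamma_i,u)-(1+\varepsilon)\sum_tu_t\le nv_s+\Big(1+\frac{64}{n^2\varepsilon}\Big)(v_h+v_1).$$

*Proof*

When considering one lot $j$, we omit the index of its item, and $t$ ranges over the periods of the lot. Let $\ell_j=\sum_td_t(t-t_j)/q_j$ be the mean time its units spend in stock in the uncapacitated solution. Let $e_j$ be the mean time that the units serving the same demands spend in stock in the levelled plan. With $k_j=\ell_j+e_j$,

$$\sum_jhq_jk_j=v_h+v_1.\tag{9}$$

*The calendars.* If $\ell_j=0$, the lot spans one period, which we put in the calendar. Otherwise, give the demand of period $t$ the weight $1+(t-t_j)/\ell_j$. Let $M(t)$ be the weighted demand of the lot up to $t$; its final value is $2q_j$. Put $t$ in the calendar if $[M(t-1),M(t))$ contains a multiple of $2q_j/n$. This selects at most $n$ periods, including $t_j$.

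The weighted demand of a batch, apart from its first period, is at most $2q_j/n$. Hence, for $b\ge t_j$ and $A_j=b+1-t_j$,

$$\sum_{t:\,g(t)\le b<t}d_t\le\frac{2q_j}n\cdot\frac{\ell_j}{\ell_j+A_j}\le\frac{2q_j}n\cdot\frac{k_j}{k_j+A_j}.\tag{10}$$

This also holds when $\ell_j=0$, since the sum is then empty.

*The cost of the calendars.* For $t\ge t_j$ let

$$m_t=\min_{\sigma\le t}\{u_\sigma+h\max(0,t_j-\sigma)\}.$$

This sequence is non-negative and non-increasing. The minimum in (8) is at most $m_{g(t)}+h(t-t_j)$. Moreover, $m_t\le u_\sigma+h(t-\sigma)$ for every $\sigma\le t$.

Apply the last inequality to each unit of demand, taking for $\sigma$ its production period in the levelled plan. That plan makes at most one unit per period, so the sum of $d_tm_t$ over all lots is at most $v_1+\sum_{\sigma=1}^Tu_\sigma$. Therefore

$$\sum_iC_i(\Gamma_i,u)\le nv_s+v_h+v_1+\sum_{\sigma=1}^Tu_\sigma+\sum_jE_j,\qquad E_j=\sum_td_t(m_{g(t)}-m_t).\tag{11}$$

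*Level sets.* A *run* at level $\theta\ge0$ is a maximal interval of periods on which $u>\theta$. If $0\le\theta<m_{t_j}$, then $t_j$ belongs to a run $[a,b]$, of length $B=b-a+1$. For $t\ge t_j$, we have $m_t>\theta$ exactly when $t\le b$. By (10),

$$E_j=\int_0^{m_{t_j}}\sum_{t:\,g(t)\le b<t}d_t\;d\theta\le\frac{2q_j}n\int_0^{m_{t_j}}\frac{k_j}{k_j+A_j}\,d\theta,\tag{12}$$

where $a,b,B$ and $A_j$ depend on $\theta$. Since $u_1=0$, we have $a\ge2$ and $u_{a-1}\le\theta$. Taking $\sigma=a-1$ in the definition of $m_{t_j}$ gives

$$hB\ge m_{t_j}-\theta.\tag{13}$$

Put $K=16/(n\varepsilon)$ and $f(x)=\min\{1,x^2\}$. Then

$$\frac{k_j}{k_j+A_j}\le f\Big(\frac{Kk_j}B\Big)+f\Big(\frac B{K(k_j+A_j)}\Big),\tag{14}$$

because the left side is at most 1 and is the product of the two arguments. We charge the first term to the holding costs and the second to the idle capacity.

*The first term.* By (13), its integral is at most $\int_0^\infty f(Khk_j/x)\,dx=2Khk_j$. By (9) and (12), its contribution to $\sum_jE_j$ is at most

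$$\frac{4K}n(v_h+v_1)=\frac{64}{n^2\varepsilon}(v_h+v_1).$$

*The second term.* Fix a level and one of its runs $[a,b]$, and consider the lots of all items with $t_j\in[a,b]$. Let $Q(r)$ be the total size of those with $k_j+A_j\le r$.

If the levelled plan makes a unit in period $\sigma$ for a period $t$ of lot $j$, then

$$|\sigma-(b+\tfrac12)|\le(t-\sigma)+(t-t_j)+A_j.$$

The amount $Q(r)$ is therefore made at a mean distance of at most $r$ from the point $b+\frac12$. Spread the production of each period $\sigma$ uniformly over $[\sigma-\frac12,\sigma+\frac12]$. This preserves the mean distance and gives a mass of density at most 1. Such a mass $Q$ has mean distance at least $Q/4$ from any point. Hence $Q(r)\le4r$.

With $\beta=B/K$, it follows that

$$\sum_j\frac{2q_j}n\,f\Big(\frac\beta{k_j+A_j}\Big)=\frac2n\int_\beta^\infty\frac{2\beta^2}{r^3}Q(r)\,dr\le\frac{16\beta}n=\varepsilon B.$$

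The lengths of the runs at level $\theta$ add up to $|\{\sigma:u_\sigma>\theta\}|$. Integrating over $\theta$, the second term contributes at most $\varepsilon\sum_\sigma u_\sigma$ to $\sum_jE_j$. Substituting both contributions in (11) proves the lemma. □

**THEOREM 2**

$$v''\le(1+4\varepsilon^{-1/3})(v_0+v_1).$$

For all $\varepsilon,w,L$, some instance satisfying (6) has $v''/v_0\ge\frac15\min\{L,\varepsilon^{-1/3}\}$.

*Proof*

For the upper bound, take $n=\lceil4\varepsilon^{-1/3}\rceil$ in lemma 2.

For the lower bound, let $n=\min\{L,\lfloor\varepsilon^{-1/3}\rfloor\}$, $t^*=w+n^3+1$ and $T=t^*+n-1$. There are two items.

*Demand:* $d_{1t}=1$ for $t\ge t^*$, and $d_{2t}=1$ for $w<t<t^*$; all other demands are zero.

*Costs:* $s_1=1$, $s_2=0$, and $h_1=h_2=h=2/n^2$.

*Multipliers:* $u_t=\max\{0,n-h(t^*-t)\}$ for $t\le t^*$, and $u_t=n-(t-t^*)$ for $t\ge t^*$.

Without capacities, item 1 is made in one lot and item 2 lot for lot, so $v_0=2-1/n$.

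The multipliers vanish up to period $w+1$ and never rise by more than $h$ per period. Early production thus saves nothing, and $\phi_2(u)=\sum_{t<t^*}u_t$. A batch of item 1 with $r$ demand periods costs at least the sum of $u_t$ over these periods, plus $1+r(r-1)/2\ge r$. Hence $\phi_1(u)\ge n+\sum_{t\ge t^*}u_t$. For $n\ge2$,

$$v''\ge n-\varepsilon\sum_tu_t\ge n-\frac1{n^3}\Big(\frac{n^4}4+\frac{n(n+1)}2\Big)\ge\frac n2.$$

Since also $v''\ge v_0$, we have in all cases $v''/v_0\ge\max\{1,n/4\}\ge(n+1)/5$. □

### 4.2. NON-INCREASING MULTIPLIERS

Against non-increasing multipliers we cut the lots of all items at the same dates. Condition (15) below is the screening test of [3, theorem 12], required only in expectation.

**LEMMA 3**

Let $\Gamma$ be a random set of periods with least element $w+1$, and let $g(t)$ refer to $\Gamma$. Suppose that, for some $c'$,

$$\mathrm E\sum_{t>w:\,g(t)\le b}D_t\le c'b\qquad\text{for all }b.\tag{15}$$

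Suppose also that each lot contains, after its first period, at most $N$ elements of $\Gamma$ in expectation. Let $\Gamma_i$ consist of the first periods of the lots of item $i$ and the elements of $\Gamma$ inside these lots. Then, for all non-increasing $u\ge0$,

$$\mathrm E\sum_iC_i(\Gamma_i,u)-c'\sum_tu_t\le(1+N)v_0.$$

*Proof*

For a period $t$ of lot $j$, take $\sigma=\max\{t_j,g(t)\}$ in (8). The unit cost is at most $u_{g(t)}+h_i(t-t_j)$. The expected set-up and holding costs total at most $(1+N)v_s+v_h$. With $u_{T+1}=0$, the remaining cost is at most

$$\mathrm E\sum_{t>w}D_tu_{g(t)}=\sum_b(u_b-u_{b+1})\,\mathrm E\sum_{t>w:\,g(t)\le b}D_t\le c'\sum_b(u_b-u_{b+1})\,b=c'\sum_tu_t.\qquad\square$$

We choose the dates in geometric progression with a random phase, a standard device in search and online problems [4].

**THEOREM 3**

$$v'\le\big(1+S(w+\tfrac16)\big)v_0.$$

For all $\varepsilon,w,L$, some instance satisfying (6) has $v'/v_0\ge S(w+1)$.

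*Proof*

Let $\tau=(w+\frac16)/(1-\delta)$, and give each period $t>w$ the coordinate $p_t=\tau+t-w-1$. Draw $U$ uniformly from $[0,1)$ and mark the points $\lambda^{k+U}$, $k\in\mathbb Z$. Let $\Gamma$ contain $w+1$ and every later period $t$ for which $(p_{t-1},p_t]$ contains a mark.

An interval $(p,p']$ contains $\log_\lambda(p'/p)$ marks in expectation. We may therefore take $N=\log_\lambda(1+L/\tau)=S(w+\frac16)$ in lemma 3. It remains to verify (15) with $c'=c$.

The condition is trivial for $b\le w$. For $b>w$, let $X$ be the distance from $p_b$ to the next larger mark. No element of $\Gamma$ lies strictly between $b$ and $b+\lceil X\rceil$. By (5), the left side of (15) is at most $b-w+\mathrm E(\lceil X\rceil-1)$.

We have $X=p_b(\lambda^V-1)$ with $V$ uniform on $(0,1]$. Thus

$$\mathrm EX=\varepsilon p_b=w+\varepsilon b+\tfrac16-\tfrac56\varepsilon.$$

If $\varepsilon p_b\le\frac13$, then $X\le1$ by (7), and (15) holds. Otherwise consider

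$$G(x)=\Pr(X>x)=\max\{0,\,1-\log_\lambda(1+x/p_b)\}.$$

This function is convex. By (7), $p_b\ln\lambda\ge\frac13$, so $G(x)\ge1-3x$. Hence

$$\mathrm E(\lceil X\rceil-1)=\sum_{k\ge1}G(k)\le\int_{1/2}^\infty G(x)\,dx\le\mathrm EX-\tfrac16\le w+\varepsilon b,$$

and (15) holds again. This proves the upper bound.

For the lower bound, take one item and $T=w+L$. Define $p_t$ as before, but with $\tau=(w+1)/(1-\delta)$. Put

$$\bar p=p_{T+1}=\tau+L,\qquad\Lambda=\ln(\bar p/\tau),\qquad\frac1\eta=\lambda\ln\lambda-\lambda+1=(\lambda-c)\ln\lambda>0.$$

*Demand:* $d_t=1$ for $t>w$.

*Costs:* $s=1$ and $h=0$, so that $v_0=1$.

*Multipliers:* $u_t=\eta(1/p_t-1/\bar p)$ for $t>w$, and $u_t=u_{w+1}$ for $t\le w$.

The tangent to the logarithm at $\lambda$ gives $1+\eta(x-1)\ge\eta\lambda\ln x$ for all $x>0$. A batch with demand periods $t,\ldots,t'-1$ costs

$$1+\eta\Big(\frac{p_{t'}}{p_t}-1\Big)-\eta\,\frac{t'-t}{\bar p}\ \ge\ \eta\lambda\ln\frac{p_{t'}}{p_t}-\eta\,\frac{t'-t}{\bar p}.$$

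Summing over the batches, $\phi(u)\ge\eta(\lambda\Lambda-L/\bar p)$.

On the other hand, $\sum_{t=w+2}^{T+1}1/p_t\le\Lambda$, so

$$\frac1\eta\sum_tu_t\le\Lambda+(w+1)\Big(\frac1\tau-\frac1{\bar p}\Big)-\frac L{\bar p}=\Lambda-\frac{\delta L}{\bar p}.$$

Since $c\delta=1$, we obtain $v'\ge\eta(\lambda-c)\Lambda=\Lambda/\ln\lambda=S(w+1)$. □

## 5. Bounds on the original problem

### 5.1. A TRANSPORTATION HEURISTIC

The calendars of lemmas 2 and 3 do not depend on the multipliers. We can therefore fix the batches first, and then choose their production periods by solving a transportation problem. This resembles the primal restriction of Thizy and Van Wassenhove [14], which fixes the set-up periods instead.

We use the following rounding theorem of Shmoys and Tardos [13]. Suppose that jobs of size at most $\alpha$ are assigned fractionally to machines allowed for them, with a cost for each job–machine pair. Then one can find in polynomial time an assignment of each job to one allowed machine that costs no more and raises no machine's load by more than $\alpha$.

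**THEOREM 4**

$$v(P)\le\big(2+10S(w+1)+2q/\varepsilon\big)v_0+(1+6\varepsilon^{-1/3})(v_0+v_1).\tag{16}$$

For all $\varepsilon,w,L$ and $q\ge\varepsilon$, some instance satisfying (6) has $v(P)/v_0\ge\frac16\min\{L,q/\varepsilon\}$.

*Proof*

Put $\alpha=\varepsilon/2$ and $c'=1+\alpha$. Define a deterministic set $\Gamma=\{b_1,b_2,\ldots\}$, truncated at $T$, by

$$b_1=w+1,\qquad\rho_k=1+w+\alpha b_k,\qquad b_{k+1}=b_k+\lfloor\rho_k\rfloor.$$

For $b_k\le b<b_{k+1}$, the left side of (15) is at most $b_{k+1}-1-w\le c'b_k$. Hence (15) holds.

Since $\lfloor\rho_k\rfloor\ge\rho_k/2$, we have $\rho_{k+1}\ge(1+\varepsilon/4)\rho_k$. If a lot contains $m$ elements of $\Gamma$, then

$$(1+\varepsilon/4)^{m-1}\le1+\frac{\alpha L}{w+1}\le1+\frac{(1-\delta)L}{w+1}.$$

As $\ln(1+\varepsilon/4)\ge\varepsilon/5\ge(\ln\lambda)/10$, lemma 3 applies with $N=1+10S(w+1)$.

Apply also lemma 2, with $\alpha$ in place of $\varepsilon$ and $n=\lceil4\alpha^{-1/3}\rceil$. Let $\Gamma_i$ be the union of the two calendars obtained for item $i$. By lemma 1, for every $u\ge0$,

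$$\sum_iC_i(\Gamma_i,u)-c'\sum_tu_t\le\big(2+10S(w+1)\big)v_0+(1+6\varepsilon^{-1/3})(v_0+v_1).\tag{17}$$

Consider the linear program that assigns each batch fractionally to periods not after its calendar date, with capacity $c'$ per period. Its objective is the holding cost plus the constant $\sum_is_i|\Gamma_i|$. By (8), the left side of (17) is its Lagrangian dual function. The program is therefore feasible, and its value is at most the right side of (17).

Divide each non-empty batch, of size $x$ say, into $\lceil x/\alpha\rceil$ equal jobs, and charge one set-up to each job. The additional set-ups cost at most $(q/\alpha)v_s$. The rounding theorem assigns each job to a single period, at no greater cost and within the capacity $c'+\alpha=c$. This proves (16).

For the lower bound, let $n=\min\{L,\lfloor q/\varepsilon\rfloor\}$ and $T=w+n^3+n$.

*Demand:* item 1 has demand $\varepsilon$ in each of the last $n$ periods. A further $\lceil1/q\rceil$ identical items bring $D_t$ up to 1 for every $t>w$.

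*Costs:* $s_1=1$ and $h_1=1/(\varepsilon n^2)$. The other items have set-up cost 0 and holding cost $n/\varepsilon$.

Without capacities, item 1 is made in one lot and the others lot for lot, so $v_0<3/2$.

Consider a feasible plan of cost at most $n$. The other items never have more than $\varepsilon$ in stock altogether. In each period after $w$ they therefore use at least $1-2\varepsilon$ of the capacity, which leaves at most $3\varepsilon$ for item 1. A unit of item 1 made in the first $w$ periods costs at least $n/\varepsilon$ to hold, so at most $\varepsilon$ is made there.

Item 1 has total demand $n\varepsilon$, and so needs at least $n/3$ set-ups. Thus $v(P)\ge n/3$, and $v(P)/v_0\ge\max\{1,2n/9\}\ge(n+1)/6$. □

### 5.2. SUMMARY OF BOUNDS

Fix $\varepsilon,w,L,q$ as in section 2. Consider all instances with these parameters that satisfy (6) and have $v_0>0$, with any number of items and periods. Let $R_3$ and $R$ be the suprema of $v(P_3)/v_0$ and $v(P)/v_0$ over these instances.

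**THEOREM 5**

$$\max\Big\{S(w+1),\ \tfrac15\min\{L,\varepsilon^{-1/3}\}\Big\}\le R_3\le\min\Big\{L,\ S(w+\tfrac16)+4\varepsilon^{-1/3}+2\Big\}.\tag{18}$$

Moreover, with $\Phi=S(w+1)+\min\{L,\varepsilon^{-1/3}+q/\varepsilon\}$,

$$\Phi/12\le R\le10\,\Phi.\tag{19}$$

For each such instance with rational data, a plan of cost at most $10\,\Phi v_0$ can be found in polynomial time.

*Proof*

Under (6), lot-for-lot production is feasible and costs at most $Lv_0$, and $v_1=0$. The upper bound in (18) now follows from theorems 1–3. That in (19) follows from (16) and $\varepsilon\le1$.

The examples of theorems 2 and 3 can be made to respect any $q>0$. Replace each item by $k$ copies, dividing its demands and set-up cost by $k$. This divides the lot sizes by $k$ and leaves every value $v(P_3(u))$ unchanged. The lower bound in (18) follows.

We have $R\ge R_3$. We also have $R\ge\frac16\min\{L,q/\varepsilon\}$, by theorem 4 if $q\ge\varepsilon$ and trivially otherwise. Hence $\Phi\le(1+5+6)R$.

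For the algorithm we may assume $L\le T$. If $\varepsilon^{-1/3}$ or $q/\varepsilon$ is at least $L$, produce lot for lot. Otherwise the construction of theorem 4 has polynomially many jobs. □

By concavity, $S(w+\frac16)\le6S(w+1)$, so the two sides of (18) are within an absolute constant factor. The two extreme regimes are as follows.

**COROLLARY 1**

(a) For fixed $\varepsilon$ and $w$, we have $R_3=\ln L/\ln\lambda+O(1)$ as $L\to\infty$.

(b) If $w\ge\varepsilon^{1/3}L$, then $R_3$ is within absolute constant factors of $\min\{L,\varepsilon^{-1/3}\}$. If $w=0$, it is within absolute constant factors of $\varepsilon^{-1}\ln(1+\varepsilon L)$.

(c) The statements in (b) also hold for $R$ when $q\le\varepsilon^{2/3}$.

*Proof*

Part (a) follows from (18) and the definition of $S$. If $w\ge\varepsilon^{1/3}L$, then (7) gives $S(w+1)\le\frac12\min\{L,\varepsilon^{-1/3}\}$. If $w=0$, then $S(1)$ is of order $\varepsilon^{-1}\ln(1+\varepsilon L)$, which is at least $(\ln2)\min\{L,1/\varepsilon\}$. Substituting in (18) and (19) proves (b) and (c). □

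## 6. Conclusions

For time-invariant costs, each of the observations recalled in the introduction has a worst-case counterpart.

- The *time between orders* caps the price of capacity, and the bounds do not depend on the length of the horizon.
- A large *number of items* helps by making the lots small. Once $q\le\varepsilon^{2/3}$, the problem and its relaxation have the same worst-case order.
- *Initial inventories* change the way in which the density acts. For long lots, the factor $1/\varepsilon$ and the logarithm of an empty start give way to $\varepsilon^{-1/3}$. Stock for $\varepsilon^{1/3}L$ periods is already enough.

These results concern costs. They bound the distance that a dual method must cover from the uncapacitated solution, but not its running time, and the constants have not been optimized.

Two questions remain. With ample inventories and unrestricted $L$, does $\varepsilon^{1/3}R_3$ converge as $\varepsilon\to0$, and to what limit? And would the hyperbolic multipliers of theorem 3 be good starting values for column generation or subgradient optimization on problems without initial inventories?

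## References

[1] P.J. Billington, The capacitated lot-sizing problem (CLSP), review and extensions, Working Paper No. 84-13, Northeastern University (1984), as cited in [3].

[2] G.R. Bitran and H. Matsuo, The multi-item capacitated lot size problem: Error bounds of Manne's formulations, Manag. Sci. 32(1986)350–359.

[3] W.-H. Chen and J.-M. Thizy, Analysis of relaxations for the multi-item capacitated lot-sizing problem, Ann. Oper. Res. 26(1990)29–72.

[4] M. Chrobak and C. Kenyon-Mathieu, Competitiveness via doubling, SIGACT News 37 (4) (2006)115–126.

[5] S.A. de Araujo, B. De Reyck, Z. Degraeve, I. Fragkos and R. Jans, Period decompositions for the capacitated lot sizing problem with setup times, INFORMS J. Comput. 27(2015)431–448.

[6] G.D. Eppen and R.K. Martin, Solving multi-item capacitated lot-sizing problems using variable redefinition, Oper. Res. 35(1987)832–848.

[7] A. Federgruen, J. Meissner and M. Tzur, Progressive interval heuristics for multi-item capacitated lot-sizing problems, Oper. Res. 55(2007)490–502.

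[8] M. Florian and M. Klein, Deterministic production planning with concave costs and capacity constraints, Manag. Sci. 18(1971)12–20.

[9] W.A. Horn, Some simple scheduling algorithms, Naval Res. Logist. Quart. 21(1974)177–185.

[10] R. Levi, A. Lodi and M. Sviridenko, Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities, Math. Oper. Res. 33(2008)461–474.

[11] S. Li, Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities, arXiv:1610.02056 (2016).

[12] J. Maes and L.N. Van Wassenhove, Multi item single level capacitated dynamic lotsizing heuristics: A computational comparison (Part I: Static case), IIE Trans. 18(1986)114–123.

[13] D.B. Shmoys and É. Tardos, An approximation algorithm for the generalized assignment problem, Math. Progr. 62(1993)461–474.

[14] J.-M. Thizy and L.N. Van Wassenhove, Lagrangean relaxation for the multi-item capacitated lot-sizing problem: A heuristic implementation, IIE Trans. 17(1985)308–313.

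[15] H.M. Wagner and T.M. Whitin, Dynamic version of the economic lot size model, Manag. Sci. 5(1958)89–96.
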